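# Nested Holdouts: Tight Bounds for Robust Graph Coloring with Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A streaming algorithm that colors a changing graph reveals part of its randomness with every coloring it reports, and later updates may exploit this. When edges can be deleted, the known algorithms that withstand such feedback use memory growing polynomially with the length of the stream. No known lower bound depends on the length at all.

We determine the tradeoff up to logarithmic factors. Consider $m\ge n\Delta$ adaptively chosen updates to an $n$-vertex graph of maximum degree $\Delta$, and a memory of $n\Delta/\lambda$ bits. The optimal number of colors is
$$\widetilde\Theta\Big(\min\big\{n,\ \sqrt{\lambda m},\ \lambda^2m/n\big\}\Big).$$
This holds from semi-streaming memory up to nearly the size of the graph. In particular, on streams of length $n^2$, even $o(n)$ colors require storing essentially the whole graph.

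The lower bound resembles, with roles reversed, the argument behind the Ladder of Blum and Hardt. The adversary maintains holdout samples, and the algorithm plays a competitor whose memory is too small to overfit them. The attack is efficient and succeeds against unlimited secret randomness.

## 1 Introduction

Graph coloring is the standard way to assign resources to tasks that may conflict. Conflicts come and go, and there may be too many to store. If the updates are fixed in advance, this causes little difficulty. Assadi, Chen and Khanna [ACK19] obtain $\Delta+1$ colors with $\widetilde O(n)$ bits of memory, which is called *semi-streaming* space. Their algorithm handles deletions as well as insertions.

The situation changes when updates depend on the colorings already reported. An algorithm that remains correct in this setting is called *adversarially robust* [BJWY20]. Chakrabarti, Ghosh and Stoeckl [CGS22] showed that robust $K$-coloring needs $\Omega(n\Delta^2/K)$ bits. They also showed that without deletions, $\mathrm{poly}(\Delta)$ colors are still possible in semi-streaming space. With deletions their guarantee is much weaker. For each constant integer $\alpha$, they obtain $O(\Delta^\alpha)$ colors with
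$$\widetilde O\big(n^{1-1/\alpha}m^{1/\alpha}\big)\tag{1}$$
bits, where $m$ is the number of updates.

To our knowledge it has remained open whether this dependence on $m$ is necessary. There is reason to doubt it. A long stream does not make the graph any larger, and after an edge is deleted the algorithm can return to a coloring it has already revealed. Moreover, a similar polynomial dependence for the second frequency moment was recently removed [GLW+26].

### 1.1 Our Contributions

We show that the dependence is necessary and find its exact polynomial form. Let $s$ be the memory in bits. We call $\lambda=n\Delta/s$ the *compression ratio*. We also allow a limit $Q$ on the number of colorings requested. Theorem 2.2 states that the optimal number of colors is
$$\widetilde\Theta\Big(\min\big\{n,\ \sqrt{\lambda m},\ \lambda^2m/n,\ \Delta+\lambda Q\big\}\Big).$$
The upper bound counts all random bits as memory. The lower bound gives them to the algorithm for free. Our results have the following consequences.

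1. **Long streams defeat compression.** With $n^2$ updates and $n\le s\le n\Delta/\log^3n$, a robust algorithm needs $\Omega(n)$ colors.
2. **The bound (1) is optimal.** For every constant $\alpha\ge2$ it is tight up to logarithms when $n\,\mathrm{polylog}\,n\le m\le n^2$. We also attain it for non-integer $\alpha$.
3. **Deletions are costly even on short streams.** For $m=n\Delta$ and $\mathrm{polylog}\,n\le\Delta\le n^{1/4}$, the semi-streaming optimum is $\widetilde\Theta(\Delta^3)$ colors, with or without free randomness. If there are no deletions, free randomness gives $O(\Delta^{5/2})$ [ACGS23].
4. **The attack is not specific to coloring.** It also gives the tight space bound for finding a missing item under deletions, with free randomness.

Our lower bound has a parallel in the Ladder of Blum and Hardt [BH15]. Their leaderboard changes only after a significant improvement. All submissions of an adaptive competitor are therefore determined by a short string, and a union bound over such strings shows that the holdout sample cannot be overfit.

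We let the adversary run the competition. Each coloring certifies that its monochromatic pairs are non-edges. The adversary collects such pairs for a while and inserts a random sample of them as a holdout. It then starts a new attack that ignores everything seen so far. All colorings in this second attack depend on the holdout only through one memory state. By the union bound, the only way to pass the holdout is to certify almost entirely new pairs. The holdout can then be deleted.

Nesting this step nearly doubles the number of certified pairs at each level, while only logarithmically many holdouts are present at a time. Eventually the algorithm must certify more non-edges of the initial graph than it can know.

### 1.2 Related Work

The closest work is [CGS22]. Its lower bound also extracts non-edges of an initial graph, through a communication problem called subset avoidance. That adversary inserts each pair it extracts and keeps it, so the degree bound ends the attack after $O(\Delta)$ rounds. Nested holdouts remove this limit.

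Assadi, Chen and Sun [ACS22] repeatedly insert random graphs among the pairs that an algorithm knows to be non-edges. Their lower bound is for deterministic algorithms, whose knowledge the adversary can compute. Chakrabarti and Stoeckl [CS24] give a recursive adversary for missing item finding, which relies on the algorithm paying to store its randomness. Our adversary needs neither property. See [CCZ26, WZ26] for recent accounts of the area.

Our algorithm combines known tools. Random vertex partitions appear in [BG18], and switching among hidden sketches is due to [BJWY20]. The $O(\Delta^3)$-coloring algorithm of [ACGS23] uses a pool of hash functions for insertion-only streams. We add sparse recovery and a lazy switching rule. The main novelty of this paper is the matching lower bound.

Description length as a protection for holdouts was also developed by Dwork et al. [DFH+15]. In streaming, the same counting appears as the computation paths method of [BJWY20], where it proves upper bounds. For numerical estimation, $Q$ adaptive queries cost a factor of about $\sqrt Q$ in space [HKM+20]. For coloring with deletions, we find a cost linear in $Q$. Our binary schedule of holdouts resembles the logarithmic method of Bentley and Saxe [BS80].

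### 1.3 Preliminaries

Logarithms are base two, and $L=\lceil\log n\rceil$. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $L$. We identify a graph on $[n]$ with its edge set and assume $\Delta<n$.

If $X$ is binomial or hypergeometric, the Chernoff bound gives
$$\Pr\{X\ge x\}\le2^{-x}\qquad\text{for }x\ge6\,\mathbb EX.\tag{2}$$
For distributions $\mu,\nu$ and an event $\mathcal E$, data processing for relative entropy gives
$$\mu(\mathcal E)\le\frac{D(\mu\|\nu)+1}{\log(1/\nu(\mathcal E))}.\tag{3}$$

We use a standard deterministic sketch. Identify vertex pairs with distinct nonzero residues modulo a prime between $n^2$ and $2n^2$. A *sketch of capacity $c$* of a set of pairs consists of its size and its first $c$ power sums. It takes $O(cL)$ bits and can be maintained under insertions and deletions. Whenever the size is at most $c$, Newton's identities recover the polynomial whose roots form the set. The set may be larger at other times.

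## 2 Coloring an Adaptive Stream

The graph is initially empty. An *update* inserts an absent edge or deletes a present one. A *query* asks the algorithm for a coloring of $[n]$ with at most $K$ colors. The adversary chooses each operation after seeing all earlier answers.

The algorithm keeps $s$ bits between operations. For lower bounds, it also has free access to an unlimited secret random string and to the number of operations performed so far. Our coloring algorithm uses neither.

**Definition 2.1.** An adversary is *legal* if it makes at most $m$ updates and $Q$ queries, and keeps the maximum degree at most $\Delta$. An algorithm is *robust* if, against every legal adversary, all its answers are proper colorings with probability at least $1/2$. Let $K^*$ be the least $K$ for which a robust algorithm with $s$ bits exists.

The usual model has no limit on queries, which corresponds to $Q=\infty$.

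**Theorem 2.2.** *There is an absolute constant $C$ such that the following holds. Suppose $m\ge n\Delta$, $Q\ge1$ and $CnL^2\le s\le n\Delta/(CL^2)$. With $\lambda=n\Delta/s$,*
$$K^*=\widetilde\Theta\Big(\min\big\{n,\ \sqrt{\lambda m},\ \lambda^2m/n,\ \Delta+\lambda Q\big\}\Big).$$

The upper limit on $s$ is necessary up to logarithms, since $O(n\Delta L)$ bits store the graph. We prove the upper bound in Section 3 and the lower bound in Sections 4 and 5.

## 3 The Lazy Partition Algorithm

The algorithm keeps a pool of secret vertex partitions. It uses one at a time and lists all edges that lie inside its parts. As in the Ladder, it draws on new secret information only after a significant change. Here this means that the list has grown by more than $w$ edges. A second, eager mode switches after every query and is better when queries are rare.

> **Input:** An integer $w$ with $nL\le w\le n\Delta$, and a mode, lazy or eager.
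>
> **Setup:**
> - Let $T=1+\lfloor m/w\rfloor$ in lazy mode and $T=Q$ in eager mode. Let $P=8(T+L)$.
> - Let $r$ be the least power of two with $r\ge Pn\Delta/w$. In eager mode also require $r\ge\Delta$. If $r>n$, always give each vertex its own color and skip the rest.
> - Draw independent functions $g_1,\dots,g_P\colon[n]\to[r]$, each $(6L+1)$-wise independent.
> - For each $i$, maintain a sketch of capacity $c=\lceil n\Delta/r\rceil$ of the set $M_i$ of current edges $uv$ with $g_i(u)=g_i(v)$. Initially no function is active.
>
> **On an update:** Update the sketches. If $g_i$ is active, update the explicit list of $M_i$, and retire $g_i$ if $|M_i|>2w$.
>
> **On a query:**
> 1. If no function is active, examine the unexamined functions in order until one has $|M_i|\le c$. Activate it and decode $M_i$. Fail if the pool runs out.
> 2. Color the graph using the active $g_i$ and $M_i$, as in the proof below.
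> 3. In eager mode, retire $g_i$.

*Figure 1: The Lazy Partition Algorithm.*

**Theorem 3.1.** *The algorithm uses $O(wL)$ bits, including its random bits. Suppose the adversary makes at most $m$ updates and $Q$ queries, and the maximum degree is at most $\Delta$ at each query. With probability at least $1-2/n^2$, all answers are proper and the number of colors is*
$$O\big(\min\{n,\ r\Delta,\ \sqrt{rw}\}\big)\ \text{ in lazy mode},\qquad O(rL)\ \text{ in eager mode}.$$

*Proof.* If $r>n$, the claims hold because $w\ge n$. So assume $r\le n$, which implies $P\le n$. Each $g_i$ can be a random polynomial of degree at most $6L$ over $\mathbb F_{2^L}$, truncated to $\log r$ bits. The functions take $O(PL^2)=O(wL)$ bits. Since $Pc\le w+P$, the sketches and the list also take $O(wL)$ bits.

At most $T$ activations are needed. In eager mode this is immediate. In lazy mode a list starts with at most $c\le w$ edges, so more than $w$ updates occur before its retirement.

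Before $g_i$ is examined, no answer depends on it. Conditioned on the history and on all earlier functions, it therefore has its original distribution. The graph at that moment has at most $n\Delta/2$ edges, so $\mathbb E|M_i|\le c/2$. By Markov's inequality, each examination succeeds with conditional probability at least $1/2$. By Hoeffding's inequality, the pool runs out with probability at most
$$\Pr\{\mathrm{Bin}(P,1/2)<T\}\le e^{-P/4}\le n^{-2}.$$

To color the graph, give $v$ the pair consisting of $g_i(v)$ and its color in a greedy coloring of $M_i$. The second entry separates edges in $M_i$, and the first separates all other edges. This uses at most $r(\Delta+1)$ colors.

Alternatively, let $D=\lceil\sqrt{w/r}\rceil$. At most $4w/D$ vertices have degree above $D$ in $M_i$. Give each its own color and treat the remaining vertices as before. This uses $4w/D+r(D+1)=O(\sqrt{rw})$ colors. Lazy mode uses the best of these two rules and the trivial $n$-coloring.

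Eager mode uses the first rule, and only at the query where $g_i$ is examined. A given vertex then has degree at least $6L$ in $M_i$ with probability at most
$$\binom{\Delta}{6L}r^{-6L}\le\frac1{(6L)!}\le n^{-6}.$$
By a union bound over vertices and functions, $6Lr$ colors suffice except with probability $n^{-4}$. ∎

For Theorem 2.2, take $w=\Theta(s/L)$ so that the algorithm fits in $s$ bits. Then $m/w\ge L$, so lazy mode has $r=O(mn\Delta/w^2)$. It uses
$$O\big(\min\{n,\ L^2\lambda^2m/n,\ \sqrt{L\lambda m}\}\big)$$
colors. Eager mode uses $O(L\Delta+L^3\lambda Q)$ colors. This proves the upper bound.

### 3.1 A variant without a degree bound

The guarantee (1) is in terms of the current maximum degree, which we denote by $\Delta_{\rm cur}$. Our algorithm can adapt in the same way.

**Corollary 3.2.** *For every real constant $\alpha\ge2$ and every $m\ge n$, there is a robust algorithm that uses $O(1+\Delta_{\rm cur}^\alpha)$ colors and $\widetilde O(n^{1-1/\alpha}m^{1/\alpha})$ bits. It needs no promise on the degrees.*

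*Proof.* Put $z=(m/n)^{1/\alpha}$ and $w=\lceil nLz\rceil$. Maintain all degrees and a sketch of capacity $w$ of the whole graph. Also run one lazy copy for each power of two $\Delta\in[w/n,2n]$. The total space is $O(wL^2)$.

If $\Delta_{\rm cur}\le w/n$ at a query, decode the graph and color it greedily. Otherwise query the copy with the least $\Delta\ge\Delta_{\rm cur}$. Theorem 3.1 applies to each copy, with the other copies regarded as part of its adversary. Since $\Delta_{\rm cur}>z\ge1$, the number of colors is
$$O\big((m/w+L)\,n\Delta_{\rm cur}^2/w\big)=O\big((z^{\alpha-2}+1)\Delta_{\rm cur}^2\big)=O(\Delta_{\rm cur}^\alpha).$$
A union bound over the $O(L)$ copies finishes the proof. ∎

## 4 The nested holdout attack

We describe the attack for a general avoidance problem. A deterministic machine processes insertions into and deletions from a set. It answers each query with a member of a family $\mathcal B$ of at most $2^a$ sets, each of size $\beta$. An answer is *correct* if it is disjoint from the current set.

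The attack starts from an arbitrary initial set. We assume that throughout the attack, the machine's configuration lies in a fixed collection of at most $2^S$ configurations. For a depth $k\ge1$, define
$$\ell_j=\min\{S,\ 2^{j-1}a\},\qquad h_j=2k\ell_j\qquad(1\le j\le k).$$
The quantity $\ell_j$ is the length of the shorter of two descriptions of $2^{j-1}$ answers. One names the configuration from which they were produced, and the other lists them.

> **Probe(0):** Make one query and return its answer.
>
> **Probe($j$), for $j\ge1$:**
> 1. Let $A'\leftarrow$ Probe($j-1$). Let $B_1,\dots,B_{2^{j-1}}$ be the answers received during this call.
> 2. Independently $h_j$ times, choose a uniform index $i$ and a uniform element of $B_i$. Call the set $H$ of chosen elements the *holdout*. Insert its elements.
> 3. Let $A''\leftarrow$ Probe($j-1$), using fresh coins.
> 4. Delete the elements of $H$ in reverse order. Return $A'\cup A''$.

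*Figure 2: The nested holdout attack. Each call returns the union of its answers.*

While all answers are correct, these updates are valid. Indeed, everything present just before step 2 was present throughout step 1. It is therefore disjoint from $A'\supseteq H$.

For the analysis, we let the procedure continue after an incorrect answer. We extend the machine arbitrarily to invalid operations, and take the current set to be the union of the initial set and the holdouts in place.

**Theorem 4.1.** *Suppose $a,S\ge k+5$ are integers. Then Probe($k$) has the following properties.*

1. *It makes $2^k$ queries, at most $k^22^ka$ insertions, and equally many deletions.*
2. *At most $k$ holdouts are in place at any time, each formed by at most $2kS$ draws.*
3. *The probability that all answers are correct and their union has size less than $2^k\beta/2$ is at most $1/32$.*

*Proof.* There are $2^{k-j}$ calls at level $j$, and $h_j\le\min\{2kS,\ k2^ja\}$. This gives the first two statements. The third rests on the following counting argument.

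**Claim 4.2.** *In any one call at level $j\ge1$,*
$$\Pr\big\{A''\cap H=\emptyset\ \text{ and }\ |A'\cap A''|\ge2^{j-1}\beta/k\big\}\le2^{-k-5}.$$

*Proof.* Condition on everything before step 2 and on the coins $\xi$ of the call in step 3. This fixes $A'$ and leaves the draws in step 2 independent.

The call in step 3 does not refer to $H$ or to earlier answers. Its result is thus a function $F(x,\xi)$, where $x$ is the configuration in which it starts. Let $\mathcal F$ be the family of sets $F(x,\xi)$ as $x$ ranges over the collection of configurations. This family does not depend on $H$, and it has at most $2^S$ members. Each member is a union of $2^{j-1}$ sets from $\mathcal B$, so it also has at most $2^{2^{j-1}a}$ members. Hence $|\mathcal F|\le2^{\ell_j}$.

A draw selects any given element of $A'$ with probability at least $1/(2^{j-1}\beta)$. If $F\in\mathcal F$ has $|F\cap A'|\ge2^{j-1}\beta/k$, each draw therefore hits $F$ with probability at least $1/k$. The probability that some such $F$ avoids $H$ is at most
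$$2^{\ell_j}e^{-h_j/k}=2^{\ell_j}e^{-2\ell_j}\le2^{-\ell_j}\le2^{-k-5}.\qquad∎$$

There are fewer than $2^k$ calls at positive levels. Except with probability $1/32$, the event in the claim occurs in none of them. Suppose this is so and all answers are correct. Then every call has $A''\cap H=\emptyset$, and consequently
$$|A'\cup A''|\ge|A'|+|A''|-2^{j-1}\beta/k.$$
The calls at level zero contribute $2^k\beta$ in total. The losses at level $j$ sum to at most $2^{k-j}\cdot2^{j-1}\beta/k=2^k\beta/(2k)$. After all $k$ levels, at least $2^k\beta/2$ elements remain. ∎

## 5 A lower bound on the number of colors

We first insert a random graph and then attack a small random vertex set $U$. The algorithm compresses the graph before it knows $U$, so it retains little information about the pairs inside $U$. Keeping $U$ small makes the attack short. The degree bound and the number of colors limit how small $U$ can be, and these two limits give the two terms involving $m$ in Theorem 2.2.

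We state the bound in terms of the number of deletions.

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds. Let $s\ge n$, $\lambda=n\Delta/s\ge CL^2$ and $Q\ge1$. Suppose a $K$-coloring algorithm with $s$ bits is robust on streams with maximum degree at most $\Delta$, at most $Q$ queries, and at most $n\Delta/2+2d$ updates, of which at most $d$ are deletions. Then $K>\Delta$ and*
$$K=\Omega\left(\min\left\{n,\ \sqrt{\frac{\lambda d}{L^3}},\ \frac{\lambda^2d}{nL^5},\ \lambda Q\right\}\right).$$

*Proof.* Inserting a clique on $\Delta+1$ vertices shows that $K>\Delta$. We may assume $K\le n/8$. Thus $n>K>\Delta\ge\lambda\ge CL^2$, and by taking $C$ large we may assume that $n$ is large. Set
$$b=\max\left\{2,\left\lceil\frac{96L^2s}{\Delta K}\right\rceil\right\},\qquad u=2Kb,\qquad p=\frac{\Delta}{12n}.$$
Since $s/\Delta=n/\lambda$, we have
$$\max\{4K,\ 192L^2s/\Delta\}\ \le\ u\ \le\ 4K+192L^2n/\lambda\ \le\ n.\tag{4}$$
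Let $R=2^k$ be the least power of two with $R\ge10^4K/\lambda$. Then $R\le2\cdot10^4K/\lambda\le n$ and $1\le k\le L$.

**The adversary.** Insert a graph $G_0$ containing each pair independently with probability $p$. Choose a uniform $u$-element set $U\subseteq[n]$, independently of $G_0$.

Every $K$-coloring of $U$ contains $K$ disjoint monochromatic blocks of size $b$. To see this, cut each color class into blocks, which leaves out fewer than $Kb=u/2$ vertices. Select $K$ blocks by a fixed rule, and regard the set of pairs inside them as the answer to the query. A proper coloring gives a correct answer in the sense of Section 4. Every answer has size
$$\beta=K\binom b2\ge\frac{u^2}{16K},$$
and there are at most $(K+1)^u\le2^{uL}$ possible answers. Run Probe($k$) with $a=uL$ and $S=2s$, and call its result $A$.

Fix the algorithm's random string, so that it is deterministic. All bounds below hold for every such string. A configuration consists of the memory and the operation count. There are at most $n^2+R+2L^3Ru<n^4$ operations, hence at most $2^sn^4\le2^S$ configurations. Theorem 4.1 therefore applies for every fixed $G_0$ and $U$.

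**Claim 5.2.** *With probability at least $1-2/n^2$, the graph $G_0$ has maximum degree at most $\Delta/2$ and every holdout has maximum degree at most $\Delta/(2L)$.*

*Proof.* Each degree in $G_0$ has mean at most $\Delta/12$. By (2), it exceeds $\Delta/2$ with probability at most $2^{-\Delta/2}\le n^{-4}$.

A vertex belongs to at most $b-1$ pairs of any answer. Each draw for a holdout thus contains it with probability at most $(b-1)/\beta=4/u$. There are at most $4Ls$ draws. Conditioned on the past, the number that contain the vertex is binomial, with mean at most $16Ls/u\le\Delta/(12L)$ by (4). It exceeds $\Delta/(2L)$ with probability at most $2^{-\Delta/(2L)}\le n^{-4}$. Take a union bound over the $n$ vertices and the fewer than $n$ holdouts. ∎

**Claim 5.3.** *The event $\mathcal E=\{|A|\ge R\beta/2\text{ and }A\cap G_0=\emptyset\}$ has probability at most $1/8$.*

*Proof.* Order the vertex pairs, and let $Z_e$ indicate that $e\in G_0$. Let $Z_U$ be the restriction of $Z$ to pairs inside $U$. Let $X$ be the configuration after $G_0$ is inserted, and let $\xi$ be the coins of Probe($k$). Then $A$ is a set of pairs inside $U$, determined by $(X,U,\xi)$.

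The bits $Z_e$ are independent, so conditioning on more of the other bits can only increase the mutual information between $Z_e$ and $X$. For each fixed $U$, the chain rule therefore gives
$$I(Z_U;X)\le\sum_{e\subseteq U}I(Z_e;X\mid Z_{<e}).$$
The set $U$ is independent of $(Z,X)$ and contains each pair with probability at most $\phi=u^2/n^2$. Averaging over $U$,
$$I(Z_U;X\mid U)\le\phi\,I(Z;X)\le2s\phi.$$
Multiplying the two lower bounds in (4) gives $u^2\ge s$. Hence $s\phi\ge s^2/n^2\ge1$.

Let $\mu$ be the law of $(U,\xi,X,Z_U)$. Let $\nu$ be the law obtained by replacing $Z_U$ with fresh independent bits of bias $p$. Then $D(\mu\|\nu)=I(Z_U;X\mid U)$. Moreover,
$$\frac{pR\beta}2\ \ge\ \frac{\Delta}{12n}\cdot\frac{10^4Ks}{n\Delta}\cdot\frac{u^2}{32K}\ \ge\ 24s\phi,$$
so $\nu(\mathcal E)\le e^{-pR\beta/2}\le2^{-24s\phi}$. By (3), $\mu(\mathcal E)\le(2s\phi+1)/(24s\phi)\le1/8$. ∎

If all colorings are proper, then $A\cap G_0=\emptyset$. By Theorem 4.1 and Claim 5.3, all colorings are proper with probability at most $1/32+1/8$.

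The actual adversary stops at the first improper coloring. It also stops before inserting a graph or holdout that violates the bounds of Claim 5.2. Its updates are then always valid. At most $L$ holdouts are present at once, so degrees never exceed $\Delta$. It obtains an improper coloring with probability at least $1-5/32-2/n^2>3/4$.

This adversary makes $R$ queries and at most $n\Delta/4$ initial insertions. After those it makes at most $L^3Ru$ insertions and at most $L^3Ru$ deletions. Robustness therefore forces $Q<R$ or $d<L^3Ru$. In the first case, $K=\Omega(\lambda Q)$. In the second, (4) gives
$$d=O\left(\frac{L^3K^2}{\lambda}+\frac{L^5Kn}{\lambda^2}\right).$$
One of the two terms is $\Omega(d)$, which proves the theorem. ∎

Taking $d=\lfloor m/4\rfloor$ and using $K>\Delta$ completes the proof of Theorem 2.2. Taking $m=n^2$, $Q=\infty$ and $\lambda\ge\log^3n$ gives the bound $K=\Omega(n)$ from the introduction.

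The adversary runs in polynomial time and needs to know only $n,\Delta,s$ and $K$. Cryptographic assumptions therefore cannot help the algorithm. Each deletion removes the most recently inserted edge still present, so an undo operation is enough for the lower bound.

**Corollary 5.4.** *Fix a real $\alpha\ge2$, and let $nL^{3\alpha+6}\le m\le n^2$. With unrestricted queries, the space needed for robust coloring with $O(1+\Delta_{\rm cur}^\alpha)$ colors is $\widetilde\Theta(n^{1-1/\alpha}m^{1/\alpha})$.*

*Proof.* Corollary 3.2 gives the upper bound. For the lower bound, restrict to streams of maximum degree at most
$$\Delta=\big\lfloor(m/(nL^6))^{1/\alpha}\big\rfloor\ge L^3.$$
On these streams the algorithm uses $O(m/(nL^6))$ colors. Suppose it has at most $n\Delta/(CL^2)$ bits. For large $n$ this quantity is at least $n$, so we may pad the memory to ensure $s\ge n$. Since $m/n\le\min\{n,\sqrt m\}$, Theorem 5.1 with $d=\lfloor m/4\rfloor$ requires $\Omega(m/(nL^5))$ colors. This is a contradiction for large $n$. ∎

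## 6 Finding a missing item

In *missing item finding*, the stream maintains a subset of $[n]$ with at most $t<n$ elements. Each query asks for an element outside it. Without deletions, Stoeckl [Sto23] showed that the robust space complexity with free randomness is $\widetilde\Theta(1+t^2/n)$. With deletions, it grows linearly in the stream length until it reaches the cost of storing the set.

**Theorem 6.1.** *With $m\ge t$ insertions and deletions, unrestricted queries and free secret randomness, robust missing item finding has space complexity*
$$\widetilde\Theta\big(1+\min\{t,\ mt/n\}\big).$$

*Proof.* For the lower bound it suffices to rule out
$$4L\le s\le\min\left\{\frac{t}{8L^2},\ \frac{mt}{768\,nL^3}\right\}.$$
This range implies $n>t\ge32L^3$, and in particular $L\ge5$. Fix the algorithm's random string. Insert each item independently with probability $p=t/(12n)$. Let $R=2^k$ be the least power of two with $R\ge48sn/t$, so that $R\le96sn/t\le n$. Run Probe($k$) with $\beta=1$, $a=2L$ and $S=2s$. There are fewer than $n^4\le2^s$ operations, so $2^S$ bounds the number of configurations.

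By (2), the initial set has at most $t/2$ items except with probability $2^{-t/2}$. The holdouts in place contain at most $4L^2s\le t/2$ items, and Probe makes at most $4L^3R\le m/2$ updates. Apart from this exceptional event, the stream is therefore legal up to the first incorrect answer.

Fix the coins of Probe. Its result is then one of at most $2^{2s}$ sets, indexed by its starting configuration. The probability that any such set of size at least $R/2$ avoids the initial set is at most $2^{2s}e^{-pR/2}\le(2/e)^{2s}$. By Theorem 4.1, the algorithm succeeds with probability at most
$$1/32+(2/e)^{2s}+2^{-t/2}<1/2.$$

For the upper bound, storing the set takes $O(tL)$ bits. When $m<n$, we can instead adapt the algorithm of [Sto23]. Take a secret random permutation $\pi$ of $[n]$ and a pointer $i$, initially $1$. Answer queries with $\pi(i)$. Store the positions in $(i,m+1]$ whose items are currently present. When $\pi(i)$ is inserted, advance to the next position whose item is absent. Every position passed corresponds to a different inserted item, so $i\le m+1$.

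At any fixed time, the stream so far and the value of $i$ are determined by the adversary's coins and $\pi(1),\dots,\pi(i)$. Conditioned on these, the number of stored positions is hypergeometric with mean at most $t(m+1)/n$. By (2) and a union bound over the updates, it stays below $6t(m+1)/n+2L$ with probability at least $1-1/n$. The space is $O((mt/n+L)L)$. ∎

## 7 Conclusion

Deletions let an adversary test a coloring algorithm on many holdouts while keeping the graph sparse. A counting argument like the one that protects a leaderboard then forces the algorithm to reveal new non-edges at nearly the maximum rate. As a result, a pool of independent sketches, each used until it wears out, is optimal up to logarithmic factors.

Our bounds leave those logarithmic factors open. They also rely on a long-lived initial graph and on deletions in reverse order of insertion. It would be interesting to know the tradeoff when edges must expire in the order in which they arrived.

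## References

- [ACGS23] S. Assadi, A. Chakrabarti, P. Ghosh, M. Stoeckl. Coloring in graph streams via deterministic and adversarially robust algorithms. PODS 2023. arXiv:2212.10641.
- [ACK19] S. Assadi, Y. Chen, S. Khanna. Sublinear algorithms for $(\Delta+1)$ vertex coloring. SODA 2019.
- [ACS22] S. Assadi, A. Chen, G. Sun. Deterministic graph coloring in the streaming model. STOC 2022.
- [BG18] S. K. Bera, P. Ghosh. Coloring in graph streams. arXiv preprint, 2018.
- [BH15] A. Blum, M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. ICML 2015. arXiv:1502.04585.
- [BJWY20] O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, E. Yogev. A framework for adversarially robust streaming algorithms. PODS 2020.
- [BS80] J. L. Bentley, J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. Journal of Algorithms, 1980.
- [CCZ26] S. Chechik, H. Chen, T. Zhang. Faster deterministic streaming vertex coloring. arXiv:2605.07644.
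- [CGS22] A. Chakrabarti, P. Ghosh, M. Stoeckl. Adversarially robust coloring for graph streams. ITCS 2022. arXiv:2109.11130.
- [CS24] A. Chakrabarti, M. Stoeckl. Finding missing items requires strong forms of randomness. CCC 2024. arXiv:2310.03634.
- [DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NIPS 2015.
- [GLW+26] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, S. Zhou. Adversarial robustness on insertion-deletion streams. arXiv:2602.20854.
- [HKM+20] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, U. Stemmer. Adversarially robust streaming algorithms via differential privacy. NeurIPS 2020.
- [Sto23] M. Stoeckl. Streaming algorithms for the missing item finding problem. SODA 2023.
- [WZ26] D. P. Woodruff, S. Zhou. The adversarial robustness of sketching and streaming algorithms. arXiv:2607.14432.
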